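# Optimal Regularity of Selections of Nonconvex Lipschitz Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best regularity available for selections of a Hausdorff-Lipschitz set-valued map whose values are Lipschitz manifolds with uniform constants or, more generally, uniformly Lipschitz connected sets. Over a finite-dimensional parameter space there are always local selections with modulus of continuity $t\exp(C\sqrt{\log(1/t)})$. This is a Lipschitz counterpart of Michael's finite-dimensional selection theorem. The form of the modulus is optimal, even for plane curves that are bi-Lipschitz images of segments or circles with constant arbitrarily close to 1. For chord-arc lines with constant $\lambda$, the critical value of $C$ is exactly $\sqrt{2\log\lambda}$.

## 1 Introduction

We study the regularity of selections

$$s(x)\in U(x),\qquad x\in X, \tag{1.1}$$

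where $U$ is Lipschitz continuous for the Hausdorff metric and its values need not be convex.

The question comes from the work of Papi and Sbaraglia [15]. They prove that a constraint multifunction $U(x)=\{u\in\mathcal M: c(u,x)\in C\}$ on a compact Lipschitz manifold is Lipschitz continuous, under a rank condition on the generalized Jacobian of $c$. For equality constraints its values are again Lipschitz manifolds. Their proof passes from local selections, supplied by the rank condition, to the regularity of $U$. Among their motivations they name the opposite passage, from a Lipschitz multifunction to a regular selection. We ask how much regularity this passage yields when the values are Lipschitz manifolds and no constraint qualification is available.

We prove that the answer is the modulus of continuity

$$t\,\exp\big(\kappa\sqrt{\log(1/t)}\,\big). \tag{1.2}$$

Local selections with this modulus always exist when $\kappa$ is large, and they may fail to exist when $\kappa$ is small. Thus a selection can be chosen Hölder continuous of every order less than 1, but in general not Lipschitz or even log-Lipschitz.

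For compact convex values in $\mathbb R^n$, the Steiner point gives Lipschitz selections and Lipschitz parametrizations [1], [2], [4], [14]. See [5] for the general Lipschitz selection problem for convex sets, and [7] for weakly convex values. If $X$ is an interval, Lipschitz selections exist for arbitrary compact values [3], [6]. With two parameters some hypothesis on the values is necessary: the Lipschitz map $z\mapsto\{w\in\mathbb C: w^2=z|z|\}$ has no continuous selection near 0.

Michael [12] showed that continuous selections over an $m$-dimensional space are governed by the connectivity of the values in dimensions less than $m$. The corresponding metric notions are Nagata dimension and Lipschitz connectivity. Lang and Schlichenmaier [10] used them to prove a Lipschitz extension theorem, which is the case of a constant multifunction. We know of no earlier result giving the optimal regularity when such values move.

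The paper has three main results.

- Theorem 3.1 gives the modulus (1.2) under the hypotheses of [10], for an arbitrary Lipschitz multifunction. For manifold values it yields selections through every point of the graph, on balls of controlled radius (Corollary 3.6).
- Theorem 3.2 shows that, for $\lambda$-chord-arc lines, every $\kappa>\sqrt{2\log\lambda}$ is attained, over any bounded metric space.
- Theorem 3.3 shows that no $\kappa<\sqrt{2\log\lambda}$ can be guaranteed, already for lines, arcs or Jordan curves in the plane depending on two parameters. In particular, the Lipschitz selection theorem for convex sets fails as soon as the values are allowed any bi-Lipschitz distortion.

Several tools are classical. The use of nerves follows [10] and [12], and the infimum over chains in Theorem 3.2 is a variant of McShane's formula [11]. The curves in Theorem 3.3 are built from corrugations of increasing frequency, in the manner of von Koch, Nash and Kuiper [8], [13], [9]. Two further ideas produce (1.2). First, the error of a $K$-Lipschitz approximate selection can be divided by a multiple of $K$, while $K$ grows only by a fixed factor. Second, stationary corrugations with moving cut-offs form a barrier which a regular selection can cross in only one direction.

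Section 2 collects the definitions. Section 3 states the main results and derives them, using a correction theorem for approximate selections and a lemma on plane curves. These two tools are proved in Section 4.

## 2 Lipschitz Connected Sets

Throughout, $(X,d)$ is a metric space and $Y$ is a Banach space with norm $|\cdot|$. This covers all complete metric targets, by isometric embedding. Set-valued maps have nonempty closed values. We call $U$ $\Lambda$-Lipschitz, with $\Lambda>0$, if $d_H(U(x),U(x'))\le\Lambda d(x,x')$, where $d_H$ is the Hausdorff distance. We write

$$\omega_s(t):=\sup\{|s(x)-s(x')|: d(x,x')\le t\},\qquad E_\kappa(z):=\exp(\kappa\sqrt{\log z}\,)\quad(z\ge1). \tag{2.3}$$

**Definition 2.1** *(see [10]) The space $X$ has Nagata dimension at most $m$, with constant $c$, if for every $r>0$ it has a cover by sets of diameter at most $cr$ such that each set of diameter at most $r$ meets at most $m+1$ of them.*

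Every subset of $\mathbb R^m$ has this property with $c=c(m)$.

**Remark 2.2** Given $\rho>0$, take such a cover $\{B_a\}$ with $r=\rho/(c+1)$, and divide the functions $\max\{0,r/2-\operatorname{dist}(\cdot,B_a)\}$ by their sum. This gives a partition of unity $\varphi=(\varphi_a)$. The sets $O_a=\{\varphi_a>0\}$ have diameter at most $\rho$, each point lies in at most $m+1$ of them, and

$$\|\varphi(x)-\varphi(x')\|_{\ell^1}\le 8(m+1)(c+1)\,d(x,x')/\rho. \tag{2.4}$$

**Definition 2.3** *Let $m\ge1$, $\lambda\ge1$, $R\in(0,\infty]$ and $I=[0,1]$. A set $Z\subset Y$ is Lipschitz $(m-1)$-connected, with constant $\lambda$ and up to scale $R$, if the following holds for $1\le k\le m$ and $\ell\le R$: every $\ell$-Lipschitz map $\partial I^k\to Z$ has a $\lambda\ell$-Lipschitz extension $I^k\to Z$.*

**Definition 2.4** *Let $L\ge1$ and $r\in(0,\infty]$. A set $Z\subset Y$ is $(L,r)$-regular if, for each $u\in Z$, the set $Z\cap B(u,r)$ lies in a subset of $Z$ which is $L$-bi-Lipschitz equivalent to a convex subset of a normed space.*

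Every compact Lipschitz manifold, with or without boundary, is $(L,r)$-regular for some $L$ and $r$.

**Remark 2.5** Let $o$ be the centre of $I^k$ and fix $z_0\in\partial I^k$. A map $f:\partial I^k\to Y$ has the cone extension

$$\hat f(o+t(z-o)):=(1-t)f(z_0)+tf(z),\qquad z\in\partial I^k,\ t\in I. \tag{2.5}$$

Its values lie in the convex hull of those of $f$, and $\operatorname{Lip}\hat f\le C(k)\operatorname{Lip}f$. Applying this in a chart shows that an $(L,r)$-regular set is Lipschitz $(m-1)$-connected for every $m$, with $\lambda=C(m)L^2$ and $R=r/(2\sqrt m)$.

**Definition 2.6** *A $\lambda$-chord-arc line is the image of a map $g:\mathbb R\to Y$ such that*

$$|a-b|/\lambda\le|g(a)-g(b)|\le|a-b|. \tag{2.6}$$

*A $\lambda$-chord-arc arc is the image of such a map defined on a compact interval, possibly reduced to a point.*

## 3 The Regularity of Selections

We begin with the general existence theorem.

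**Theorem 3.1** *Let $X$ have Nagata dimension at most $m$, with constant $c$. Let $U$ be a $\Lambda$-Lipschitz set-valued map from $X$ to $Y$ whose values are Lipschitz $(m-1)$-connected, with constant $\lambda$ and up to scale $R$. There is $C=C(m,c,\lambda)$ with the following properties.*

*i) Suppose that $D=\operatorname{diam}X$ is finite and $C\Lambda D\le R$. Then every $\Lambda$-Lipschitz selection defined on a subset $A\subset X$, possibly empty, extends to a selection $s$ on $X$ with*

$$\omega_s(t)\le C\Lambda\,t\,E_C(D/t),\qquad 0<t\le D. \tag{3.7}$$

*ii) Whatever the diameter of $X$, every uniformly continuous selection is a uniform limit of selections $s$ with $\omega_s(t)=O(tE_C(1/t))$ as $t\to0$.*

For curves we can identify the constant in the exponent, and the dimension of $X$ plays no role.

**Theorem 3.2** *Let $X$ be a metric space of finite diameter $D$, and let $U$ be a $\Lambda$-Lipschitz set-valued map whose values are $\lambda$-chord-arc lines in $Y$. For every $\kappa>\sqrt{2\log\lambda}$ there is a selection $s$ with*

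$$\omega_s(t)\le C(\lambda,\kappa)\,\Lambda\,t\,E_\kappa(D/t),\qquad 0<t\le D. \tag{3.8}$$

**Theorem 3.3** *Let $\lambda>1$ and $0<\kappa<\sqrt{2\log\lambda}$. Consider any one of the following classes of subsets of $\mathbb R^2$:*

*a) $\lambda$-chord-arc lines;*

*b) $\lambda$-chord-arc arcs;*

*c) $\lambda$-bi-Lipschitz images of the unit circle.*

*There is a Lipschitz set-valued map $U$ on $\mathbb R^2$, with values in that class, such that every selection $s$ defined on a neighborhood of the origin satisfies*

$$\omega_s(t)\ge t\,E_\kappa(1/t)\qquad\text{for all sufficiently small } t>0. \tag{3.9}$$

Theorem 3.1 follows from a correction theorem. Given a selection $\sigma$ on $A\subset X$, we call a map $s:X\to Y$ a *$\delta$-selection* if $\operatorname{dist}(s(x),U(x))\le\delta$ on $X$ and $|s-\sigma|\le\delta$ on $A$.

**Theorem 3.4** *Let $X$ and $U$ be as in Theorem 3.1, with $\Lambda=1$, and let $\sigma$ be a 1-Lipschitz selection on $A\subset X$. There is $C=C(m,c,\lambda)$ with the following property. Let $0<\rho\le\delta\le R/C$, and let $s_0$ be a $\delta$-selection with $\omega_{s_0}(\rho)\le\delta$. Then $\sigma$ extends to a selection $s$ on $X$ such that $|s-s_0|\le C\delta$ and*

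$$\omega_s(t)\le C\,\frac\delta\rho\,t\,E_C(\rho/t),\qquad 0<t\le\rho. \tag{3.10}$$

Theorem 3.3 rests on the following family of curves. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.5** *Let $\lambda>1$ and $0<\kappa<\sqrt{2\log\lambda}$. There are curves $\gamma_{x,y}:\mathbb R\to\mathbb C$, with $\gamma_{x,y}(t)$ continuous in $(x,y,t)\in\mathbb R^3$, such that:*

*i) $\gamma_{x+1,y}=\gamma_{x,y}$, $\ \gamma_{x,y}(t+1)=\gamma_{x,y}(t)+1$, and $\gamma_{0,0}$ is odd;*

*ii) $|\gamma_{x,y}(t)-t|\le1$, and $\gamma_{x,y}(t)=t$ if $\operatorname{dist}(t-x,\mathbb Z)+|y|\ge1/4$;*

*iii) $|\gamma_{x,y}(t)-\gamma_{x',y'}(t)|\le|x-x'|+|y-y'|$;*

*iv) $\gamma_{x,y}$ is injective, and the length of each subarc is at most $\lambda$ times the distance between its endpoints;*

*v) for all sufficiently small $h>0$ and all $x,t$ with $|t-x|\ge h$,*

$$|\gamma_{x,0}(t)-\gamma_{x,0}(x)|\ge h\,E_\kappa(1/h). \tag{3.11}$$

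Theorem 3.4 and Lemma 3.5 are proved in Section 4.

**Proof of Theorem 3.1.** Rescaling the metric of $X$, we may assume $\Lambda=1$. For *i)* we may also assume that $A$ contains a point $o$. The constant map $s_0=\sigma(o)$ is then a $D$-selection, and Theorem 3.4 applies with $\rho=\delta=D$.

For *ii)*, let $s_0$ be the given selection and let $\delta$ be small. Choose $\rho\le\delta$ with $\omega_{s_0}(\rho)\le\delta$, and apply Theorem 3.4 with $A=\emptyset$. ∎

**Corollary 3.6** *Let $X\subset\mathbb R^m$, and let $U$ be a $\Lambda$-Lipschitz set-valued map with $(L,r)$-regular values in $\mathbb R^n$, $r<\infty$. There are $C=C(m,n,L)$ and a map $\Pi$, defined on*

$$X'=\{(x,u)\in X\times\mathbb R^n:\operatorname{dist}(u,U(x))\le r/C\},$$

*such that $\Pi(x,u)\in U(x)$, and $\Pi(x,u)=u$ whenever $u\in U(x)$. In the metric $\Lambda|x-x'|+|u-u'|$ it satisfies $\omega_\Pi(t)\le CtE_C(r/t)$ for $t\le r/C$.*

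*In particular, if $u_0\in U(x_0)$, then $\Pi(\cdot,u_0)$ is a selection through $(x_0,u_0)$ on $X\cap B(x_0,r/(C\Lambda))$.*

**Proof.** The space $X'$ has Nagata dimension at most $m+n$, with a constant depending only on $m+n$. By Remark 2.5, Theorem 3.4 applies to $(x,u)\mapsto U(x)$. Take for $A$ the graph of $U$, and put $s_0(x,u)=u$, $\sigma=s_0|_A$ and $\rho=\delta=r/C$. ∎

**Proof of Theorem 3.2.** Assume $\Lambda=1$ and fix $o\in X$. Let $g_x$ parametrize $U(x)$ as in (2.6).

**First part (monotone transition maps).** Let $d=d(x,x')>0$. For $a\in\mathbb R$ choose $p(a)=p_{xx'}(a)$ with $|g_{x'}(p(a))-g_x(a)|\le d$. By (2.6),

$$|a-b|/\lambda-2d\le|p(a)-p(b)|\le\lambda(|a-b|+2d).$$

On the half-plane $b-a\ge6\lambda^2d$ we have $|p(b)-p(a)|\ge4\lambda d$. Moving one variable by at most $d$ changes $p(b)-p(a)$ by at most $3\lambda d$. Hence this difference has constant sign on the half-plane.

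Reverse some of the $g_x$ so that the sign is positive for every pair $(o,x)$. Since $p_{xx'}\circ p_{ox}-p_{ox'}$ is bounded, the sign is then positive for every pair. It follows that $\sup_{b\le a}p(b)$ exceeds $p(a)$ by at most $8\lambda^3d$.

Replace $p$ by the right-hand limit of this supremum, and put $p_{xx}=\mathrm{id}$ and $H=9\lambda^3$. The maps $p_{xx'}$ are now nondecreasing and right continuous, and

$$|g_{x'}(p_{xx'}(a))-g_x(a)|\le H\,d(x,x'). \tag{3.12}$$

If $x,x',x''$ have mutual distances at most $e$, then (2.6) and (3.12) give

$$|p_{x'x''}(p_{xx'}(a))-p_{xx''}(a)|\le3\lambda He, \tag{3.13}$$

$$p_{xx'}(a+h)-p_{xx'}(a)\ge h/\lambda-2He\qquad(h\ge0). \tag{3.14}$$

Let $K\ge5\lambda H$ and $\rho>0$. We call $\tau:X\to\mathbb R$ *$(K,\rho)$-admissible* if

$$\tau(x')\le p_{xx'}(\tau(x))+K\max\{d(x,x'),\rho\}\qquad\forall\,x,x'\in X.$$

Such a function satisfies the two-sided bound

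$$|\tau(x')-p_{xx'}(\tau(x))|\le2\lambda Ke,\qquad e=\max\{d(x,x'),\rho\}. \tag{3.15}$$

Indeed, suppose that $h=p_{xx'}(\tau(x))-\tau(x')$ is positive. Then (3.14) and (3.13) give

$$\tau(x)\le p_{x'x}(\tau(x'))+Ke\le\tau(x)-h/\lambda+5\lambda He+Ke,$$

so $h\le2\lambda Ke$. By (3.12) and (3.15), the selection $x\mapsto g_x(\tau(x))$ has modulus at most $3\lambda K\max\{t,\rho\}$.

**Second part (passage to a finer scale).** Put $\mu=e^{\kappa^2/2}>\lambda$ and $\varepsilon=(\mu/\lambda-1)/(5\lambda H)$. Let $\tau$ be $(K,\rho)$-admissible and let $N\le\varepsilon K$ be a positive integer. We construct a $(\mu K,\rho/N)$-admissible function $\tau'$ with

$$\tau-2\lambda K\rho\le\tau'\le\tau. \tag{3.16}$$

For a chain $x_0,\dots,x_k$ in $X$, $k\ge0$, set

$$e_l=\max\{d(x_{l-1},x_l),\rho/N\},\qquad a_0=\tau(x_0),\qquad a_l=p_{x_{l-1}x_l}(a_{l-1})+\mu Ke_l .$$

Call $a_k$ the value of the chain, and put $e=\sum_l e_l$. By (3.14) and (3.13), the numbers $b_l=p_{x_lx_k}(a_l)$ satisfy $b_l-b_{l-1}\ge\mu Ke_l/\lambda-5\lambda He$. If $k\le N$, summation and the choice of $\varepsilon$ give

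$$a_k\ge p_{x_0x_k}(\tau(x_0))+Ke. \tag{3.17}$$

If $e\ge\rho$, the right-hand side is at least $\tau(x_k)$, by admissibility. If $e<\rho$, it is at least $\tau(x_k)-2\lambda K\rho$, by (3.15).

The first case always occurs when $k=N$. Since the transition maps are nondecreasing, deleting the first $N$ steps of a longer chain does not increase its value. So every chain ending at $x$ has value at least $\tau(x)-2\lambda K\rho$.

Let $\tau'(x)$ be the infimum of these values. Then (3.16) holds, the upper bound coming from $k=0$. Appending one step to a chain and using the right continuity of $p_{xx'}$ shows that $\tau'$ is $(\mu K,\rho/N)$-admissible.

**Conclusions.** Let $K_0=\max\{5\lambda H,3\mu/\varepsilon\}$ and $\rho_0=D$. By (3.13), $\tau_0(x)=p_{ox}(0)$ is $(K_0,\rho_0)$-admissible. Iterate the second part with

$$K_j=\mu^jK_0,\qquad N_j=\lceil2\mu^{j+1}\rceil\le\varepsilon K_j,\qquad\rho_{j+1}=\rho_j/N_j .$$

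Since $K_{j+1}\rho_{j+1}\le K_j\rho_j/2$, the functions $\tau_j$ converge to a function $\tau$ with $|\tau-\tau_j|\le4\lambda K_j\rho_j$. Put $s(x)=g_x(\tau(x))$.

If $\rho_{j+1}<t\le\rho_j$, comparison with $\tau_{j+1}$ gives $\omega_s(t)\le11\lambda K_{j+1}t$. Moreover $D/t\ge N_0\cdots N_{j-1}\ge\mu^{j^2/2}$, that is, $\mu^j\le E_\kappa(D/t)$. This proves (3.8). ∎

**Proof of Theorem 3.3.** A discontinuous selection satisfies (3.9) trivially, so we consider continuous ones. Choose $\lambda'<\lambda$ and $\kappa'$ with $\kappa<\kappa'<\sqrt{2\log\lambda'}$, and apply Lemma 3.5 to $\lambda'$ and $\kappa'$.

Call a map $f$ *rough* if $\omega_f(t)\ge c\,tE_{\kappa'}(1/t)$ for some $c>0$ and all small $t$. A rough selection satisfies (3.9). If $x\mapsto F(x,s(G(x)))$ is rough, with $F$ and $G$ Lipschitz, then $s$ is rough.

**First part (the barrier).** Let $a<b$, let $\tau:[a,b]\to\mathbb R$ be continuous, and put $\theta(x)=\tau(x)-x$. We claim that

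$$\theta(a)\le0\le\theta(b)\quad\Longrightarrow\quad x\mapsto\gamma_{x,0}(\tau(x))\ \text{ is rough}. \tag{3.18}$$

Let $0<h\le(b-a)/4$. It suffices to find $x,x'\in[a,b]$ with

$$\tau(x)=x,\qquad|x'-x|\le2h,\qquad|\tau(x')-x|\ge h. \tag{3.19}$$

Indeed, *iii)* and *v)* then give $|\gamma_{x',0}(\tau(x'))-\gamma_{x,0}(\tau(x))|\ge hE_{\kappa'}(1/h)-2h$ for small $h$.

Suppose there is no such pair. Then $|\theta(x')+x'-x|<h$ whenever $\theta(x)=0$ and $|x'-x|\le2h$. This property and the sign conditions are preserved when $\theta(x)$ is replaced by $-\theta(a+b-x)$. So we may assume that $\theta$ has a zero $x_1\le(a+b)/2$.

We have $\theta<h$ on $[x_1,x_1+2h]$ and $\theta(x_1+2h)<-h$. Since $\theta(b)\ge0$, there is a first zero $x_2>x_1+2h$, and $\theta<h$ on all of $[x_1,x_2]$. But the same property at $x_2$ gives $\theta(x_2-2h)>h$. This contradiction proves (3.18).

**Second part (lines and arcs).** For $\xi=(1+y)e^{2\pi\mathrm ix}$ with $y\ge-1$, define

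$$V(\xi):=\gamma_{x,y}(\mathbb R)-2x. \tag{3.20}$$

By *i)*–*iv)*, $V$ is well defined and Lipschitz, its values are $\lambda'$-chord-arc lines, and $V(\xi)=\mathbb R$ for $|y|\ge1/4$.

A continuous selection of $V$ on the unit circle has the form $s(e^{2\pi\mathrm ix})=\gamma_{x,0}(\tau(x))-2x$. The function $\tau$ is continuous, because $(x,t)\mapsto(x,\gamma_{x,0}(t))$ is a proper continuous injection. Periodicity gives $\tau(x+1)=\tau(x)+2$, that is, $\theta(x+1)=\theta(x)+1$. Hence (3.18) applies on a suitable interval, and $s$ is rough.

Next consider the arcs

$$\Gamma(x):=\gamma_{x,0}([x-\tfrac12,x+\tfrac12])-x .$$

By *ii)* and *iii)* they depend on $x$ in a Lipschitz way. By *i)*, $\Gamma(\pm1)=\Gamma(0)=-\Gamma(0)$.

Let $Q$ be a figure eight in the unit disc, formed by the boundaries of two triangles with only a vertex in common. Let $G:[-1,1]\to Q$ be piecewise linear and run once around each triangle, with $G(-1)=G(0)=G(1)$ equal to that vertex. Then

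$$W(G(x)):=e^{\pi\mathrm ix}\,\Gamma(x) \tag{3.21}$$

defines a Lipschitz multifunction on $Q$. Take a Lipschitz retraction $P$ of a neighborhood of $Q$ in $B(0,2)$ onto $Q$. Take also a Lipschitz function $\psi$, compactly supported in that neighborhood and equal to 1 on $Q$. Extend $W$ by $\psi(\xi)W(P(\xi))$ on the neighborhood and by $\{0\}$ elsewhere. The extension is Lipschitz and its values are $\lambda'$-chord-arc arcs.

A continuous selection of $W$ satisfies $s(G(x))=e^{\pi\mathrm ix}(\gamma_{x,0}(\tau(x))-x)$, with $\tau$ continuous. At integers $x$ the right-hand side equals $(-1)^x\gamma_{0,0}(\theta(x))$. Since $\gamma_{0,0}$ is odd and injective, $\theta(-1)=\theta(1)=-\theta(0)$. Thus (3.18) applies on $[-1,0]$ or on $[0,1]$, and $s$ is rough.

**Conclusions.** For $k=2^l$, the discs $D_k=\{\xi:|k\xi-8|\le2\}$ are disjoint and converge to the origin. For all large $k$, define $U$ on $D_k$ in the three cases by

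$$k^{-1}V(k\xi-8),\qquad k^{-1}W(k\xi-8),\qquad\exp\big(2\pi\mathrm i\,V(k\xi-8)/k\big).$$

Outside these discs let $U$ be, respectively, $\mathbb R$, $\{0\}$ or the unit circle. This is also its value on each $\partial D_k$. The pieces are uniformly Lipschitz, so $U$ is Lipschitz.

Every neighborhood of the origin contains some $D_k$. This settles cases *a)* and *b)*. In case *c)*, a continuous selection on $D_k$ lifts through the exponential to a continuous selection of $V$, since the values of $V$ are invariant under integer translations. The lift is rough and the exponential is locally bi-Lipschitz, so the selection is rough.

It remains to check the values in case *c)*. A value of $V$ has a constant speed parametrization $g$ with $g(t+1)=g(t)+1$ and $|g(t)-t|\le C(\lambda)$. The speed lies in $[1,\lambda']$, so $g$ is $\lambda'$-bi-Lipschitz.

The map $e^{2\pi\mathrm it/k}\mapsto e^{2\pi\mathrm ig(t)/k}$ moves points by $O(1/k)$. It therefore distorts distances greater than $k^{-1/2}$ by a factor $1+O(k^{-1/2})$. It distorts smaller distances by at most $\lambda'(1+O(k^{-1/2}))$, because $|e^z-e^w|/|z-w|=1+O(|\operatorname{Re}z|+|z-w|)$. For large $k$ it is $\lambda$-bi-Lipschitz. ∎

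**Remark 3.7** For compact values the dimensions in Theorem 3.3 are minimal. Lipschitz selections exist when the parameter ranges over an interval [6], and $\max U(x)$ is one when the values lie in $\mathbb R$.

The extension statement in Theorem 3.1, however, is already optimal on an interval. Consider the arcs $U(x)=\gamma_{x,0}([0,1])$, $0\le x\le1$. By (3.18), every continuous selection from $\gamma_{0,0}(0)$ to $\gamma_{1,0}(1)$ is rough. Consequently $U$ has no parametrization $U(x)=f(x,B)$ with $B$ convex and $f$ Lipschitz, since a segment in $B$ would give a Lipschitz selection joining these points.

**Remark 3.8** We do not decide the endpoint $\kappa=\sqrt{2\log\lambda}$ in Theorem 3.2, nor the best constant in Theorem 3.1 for values of higher dimension.

## 4 The Correction Theorem

The proof of Theorem 3.4 uses the fact that Lipschitz connectivity passes to neighborhoods of a set, with constants independent of their width. Simplices carry the $\ell^1$ metric. A map on the boundary of a cube or simplex of dimension $k\ge2$ which is $\ell$-Lipschitz on each facet is $C(k)\ell$-Lipschitz. We use this without further mention.

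**Proposition 4.1** *Let $Z\subset Y$ be as in Definition 2.3. There is $b=b(m,\lambda)$ with the following property. Let $\Delta$ be a $k$-simplex, $1\le k\le m$, and let $\varepsilon>0$ and $b\ell\le R$. Every $\ell$-Lipschitz map $f:\partial\Delta\to Y$ with $\operatorname{dist}(f,Z)\le\varepsilon$ has a $b\ell$-Lipschitz extension $F:\Delta\to Y$ with $\operatorname{dist}(F,Z)\le b\varepsilon$.*

**Proof of Proposition 4.1.** By a bi-Lipschitz change of variable, replace $\Delta$ with $I^k$. If $\ell\le\varepsilon$, the cone extension (2.5) suffices.

Otherwise put $N=\lceil\ell/\varepsilon\rceil$, so that $\ell/N\le\varepsilon\le2\ell/N$, and divide $\partial I^k$ into cubes of side $1/N$. At each vertex $v$ choose $f_1(v)\in Z$ with $|f_1(v)-f(v)|\le2\varepsilon$. Then $f_1$ is $9\ell$-Lipschitz on the set of vertices.

Using Definition 2.3 on the rescaled small cubes, extend $f_1$ over the successive skeleta. We obtain a $C\ell$-Lipschitz map $f_1:\partial I^k\to Z$ with $|f-f_1|\le C\varepsilon$, where $C=C(m,\lambda)$. One more application gives a $\lambda C\ell$-Lipschitz extension $F_1:I^k\to Z$. All these applications are allowed if $b$ is large. Let $F$ be the sum of $F_1$ and the cone extension of $f-f_1$. ∎

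**Proof of Theorem 3.4.** All constants depend only on $m$, $c$ and $\lambda$.

**First part (one correction).** We show that there is $B\ge2$ with the following property. Let $0<\rho\le\delta\le R/B$, and let $s$ be a $\delta$-selection with $\omega_s(\rho)\le\delta$. Then there is a $B\rho$-selection $s'$ with

$$|s'-s|\le B\delta,\qquad\omega_{s'}(t)\le B\,\frac\delta\rho\,t\quad(0<t\le\rho). \tag{4.22}$$

Take the partition of unity of Remark 2.2, discarding any empty $O_a$. If $O_a$ meets $A$, choose $x_a\in O_a\cap A$ and put $y_a=\sigma(x_a)$. Otherwise choose $x_a\in O_a$ and $y_a\in U(x_a)$ with $|y_a-s(x_a)|\le2\delta$. In both cases

$$|y_a-s(x)|\le3\delta\qquad\forall\,x\in O_a. \tag{4.23}$$

Let $\Sigma$ be the nerve of $\{O_a\}$, realized in $\ell^1$. It has dimension at most $m$, and $\varphi$ maps $X$ into $\Sigma$. For a simplex $\Delta$, put $\ell_\Delta=2\rho$ if $x_a\in A$ for all its vertices, and $\ell_\Delta=6\delta$ otherwise. This number does not increase on passing to a face. Any two vertices $a,a'$ of $\Delta$ satisfy

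$$|y_a-y_{a'}|\le\ell_\Delta,\qquad d_H(U(x_a),U(x_{a'}))\le2\rho. \tag{4.24}$$

We define $g:\Sigma\to Y$ by induction on the skeleta, starting from $g(a)=y_a$. We require, for every $k$-simplex $\Delta$ and each of its vertices $a$,

$$\operatorname{Lip}(g|_\Delta)\le C_k\ell_\Delta,\qquad\operatorname{dist}(g,U(x_a))\le C_k\rho\ \text{ on }\Delta. \tag{4.25}$$

Suppose this is done in dimensions less than $k$, and fix a vertex $a$ of a $k$-simplex $\Delta$. By (4.24), $g|_{\partial\Delta}$ is $C\ell_\Delta$-Lipschitz and stays within $(C_{k-1}+2)\rho$ of $U(x_a)$. Since $\ell_\Delta\le6R/B$, Proposition 4.1 applies with $Z=U(x_a)$ when $B$ is large. Together with (4.24), it gives (4.25).

Put $s'=g\circ\varphi$. The point $\varphi(x)$ lies in the simplex $\Delta(x)$ spanned by the indices $a$ with $x\in O_a$. By (4.23) and (4.25), $\operatorname{dist}(s'(x),U(x))\le C\rho$ and $|s'(x)-s(x)|\le C\delta$. If $x\in A$, then $\ell_{\Delta(x)}=2\rho$, and so $|s'(x)-\sigma(x)|\le C\rho$.

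Finally let $d(x,x')\le\rho$ and put $\eta=\|\varphi(x)-\varphi(x')\|_{\ell^1}$. Suppose first that $\Delta(x)$ and $\Delta(x')$ share a vertex. Take the coordinatewise minimum of $\varphi(x)$ and $\varphi(x')$, and add the missing mass $\eta/2$ at that vertex. This is a point of the common face within distance $\eta$ of both. Hence $|s'(x)-s'(x')|\le C\delta\eta$.

If there is no common vertex, then $\eta=2$, and the same bound follows from $|s'-s|\le C\delta$ and $\omega_s(\rho)\le\delta$. Now (2.4) gives (4.22).

**Second part (iteration).** Return to the data of the theorem, and assume $\delta\le R/(2B^2)$. Define

$$\rho_0=\rho,\qquad K_j=2B^{j+1}\delta/\rho,\qquad\rho_{j+1}=\rho_j/K_j,\qquad\delta_j=K_j\rho_j .$$

Then $\delta_0=2B\delta\le R/B$ and $\delta_{j+1}=B\rho_j\le\delta_j/2$.

Suppose $s_j$ is a $\delta_j$-selection with $\omega_{s_j}(\rho_j)\le\delta_j$, as is the case for $j=0$. The first part gives a $\delta_{j+1}$-selection $s_{j+1}$ with

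$$|s_{j+1}-s_j|\le B\delta_j,\qquad\omega_{s_{j+1}}(t)\le K_{j+1}t\quad(t\le\rho_j).$$

In particular $\omega_{s_{j+1}}(\rho_{j+1})\le\delta_{j+1}$, so the induction continues.

The maps $s_j$ converge uniformly to a map $s$ with $|s-s_j|\le2B\delta_j$. It extends $\sigma$, and it is a selection because the values of $U$ are closed. If $\rho_{j+1}<t\le\rho_j$, then

$$\omega_s(t)\le K_{j+1}t+4B\delta_{j+1}\le(1+4B)K_{j+1}t .$$

Also $\rho/t\ge K_0\cdots K_{j-1}\ge B^{j^2/2}$, and therefore $B^j\le E_{\sqrt{2\log B}}(\rho/t)$. This proves (3.10). ∎

**Proof of Lemma 3.5.**

**First part (construction).** Choose $\alpha_0\in(0,\pi/2)$ with $e^{\kappa^2/2}<1/\cos\alpha_0<\lambda$. Then choose a small $\varepsilon>0$ with $\cos(\alpha_0+2\varepsilon)>1/\lambda$.

Let $\alpha:\mathbb R\to[-\alpha_0,\alpha_0]$ be a step function with the following properties, up to its values at the jumps:

- $\alpha$ is even and $\alpha(t+\frac12)=-\alpha(t)$;
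- its jumps have size at most $\varepsilon$ and lie in $P^{-1}\mathbb Z\setminus\mathbb Z$, for some positive integer $P$;
- the number $q:=\big(\int_0^1\cos\alpha\big)^{-1}$ exceeds $e^{\kappa^2/2}$.

To obtain it, replace each jump of $\alpha_0\operatorname{sgn}\cos2\pi t$ with a sufficiently short staircase. The function $qe^{\mathrm i\alpha}$ is 1-periodic and has mean 1.

Let $M\ge12P$ be a large integer. Put $h_0=1$, $w_0=\infty$, $v_0=1$ and, for $j\ge1$,

$$h_j=\frac{h_{j-1}}{PM^2\lceil q^j\rceil},\qquad w_j=\frac{h_{j-1}}M,\qquad v_j(t)=\prod_{l=1}^jqe^{\mathrm i\alpha(t/h_l)},\qquad f_j(t)=\int_0^t(v_j-v_{j-1}).$$

The jumps of the $l$-th factor lie in $(h_l/P)\mathbb Z\setminus h_l\mathbb Z$. These sets are pairwise disjoint, since $(h_l/P)\mathbb Z\subset h_{l+1}\mathbb Z$. Hence

$$\text{on an interval shorter than } h_j/P,\ \ v_j \text{ has at most one jump, through an angle at most } \varepsilon. \tag{4.26}$$

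Moreover $v_{j-1}$ is constant between consecutive points of $h_j\mathbb Z$, so $f_j$ vanishes at those points. Thus $f_j$ is odd and 1-periodic, and

$$|f_j|\le q^jh_j\le w_j/M. \tag{4.27}$$

Let $\chi$ equal 1 on $[0,1]$ and 0 on $[2,\infty)$, and be affine on $[1,2]$. Define

$$\varrho:=\operatorname{dist}(t-x,\mathbb Z)+|y|,\qquad\gamma_{x,y}(t):=t+\sum_{j\ge1}\chi(\varrho/w_j)f_j(t). \tag{4.28}$$

By (4.27) the series converges uniformly, and *i)* and *ii)* follow. The intervals $[w_j,2w_j]$ are disjoint. So, for fixed $t$, the sum is a $1/M$-Lipschitz function of $\varrho$. This proves *iii)*.

**Second part (the chord-arc estimate).** Fix $x,y$ and write $\gamma=\gamma_{x,y}$. Where $2w_{j+1}<\varrho<w_{j-1}$, all cut-offs before the $j$-th equal 1 and all later ones vanish. By (4.27), almost everywhere on this set, $\gamma'/v_{j-1}$ lies within $1/M$ of the segment from 1 to $qe^{\mathrm i\alpha(t/h_j)}$. Points of that segment have modulus between $1/\sqrt2$ and $q$, and argument in $[-\alpha_0,\alpha_0]$. For large $M$ we therefore have, on this set,

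$$\gamma'=v_{j-1}\zeta,\qquad\tfrac12\le|\zeta|\le2q,\qquad|\arg\zeta|\le\alpha_0+\varepsilon. \tag{4.29}$$

These sets cover $\{\varrho>0\}$. It follows that

$$|\gamma'|\ge q^j/2\quad\text{a.e. on }\{\varrho<w_j\},\qquad j\ge0. \tag{4.30}$$

It also follows that the integral of $|\gamma'|$ over one component of $\{\varrho\le2w_{j+1}\}$ is at most

$$\sum_{l>j}4w_l\cdot2q^l\le16\,q^{j+1}w_{j+1}. \tag{4.31}$$

Since $\gamma$ is continuous and locally Lipschitz off $x+\mathbb Z$, it is therefore locally absolutely continuous.

Put $r_0=\infty$ and $r_j=h_j/(3P)$, so that $4w_{j+1}\le r_j<w_j$ for $j\ge1$. Let $J=[a,b]$ with $a<b$, let $\ell=\int_J|\gamma'|$, and choose $j\ge1$ with

$$r_j<\max_J\varrho\le r_{j-1}.$$

By (4.30), $\ell\ge q^{j-1}|J|/2$. If $j\ge2$, then $|J|\le2r_{j-1}<h_{j-1}/P$, so (4.26) applies to $v_{j-1}$. If $j=1$, then $v_{j-1}$ is constant. In either case (4.29) shows that, outside

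$$J_0=J\cap\{\varrho\le2w_{j+1}\},$$

the vector $\gamma'$ makes an angle of at most $\alpha_0+2\varepsilon$ with a fixed direction.

If $J_0\ne\emptyset$, then $|J|\ge r_j/2$, because $\varrho$ is 1-Lipschitz. The number of components of $J_0$ is then at most $|J|+2\le5|J|/r_j$. By (4.31),

$$\int_{J_0}|\gamma'|\le80\,q^{j+1}\frac{w_{j+1}}{r_j}|J|\le\eta\,\ell,\qquad\eta:=\frac{480Pq^2}M .$$

Projecting on the fixed direction, we obtain

$$|\gamma(b)-\gamma(a)|\ge\big(\cos(\alpha_0+2\varepsilon)-2\eta\big)\,\ell\ge\ell/\lambda,$$

provided $M$ is large. Since $\ell>0$, this proves *iv)*.

**Conclusions.** Let $w_{j+1}<h\le w_j$ and $|t-x|\ge h$. By *iv)* and (4.30),

$$|\gamma_{x,0}(t)-\gamma_{x,0}(x)|\ge q^jh/(2\lambda).$$

The definition of the scales gives $\log(1/w_{j+1})=\frac12j^2\log q+O(j)$. Hence $j\ge\sqrt{2\log(1/h)/\log q}-O(1)$, and so

$$q^j\ge c\,E_{\sqrt{2\log q}}(1/h)$$

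with $c>0$ independent of $h$. Since $\sqrt{2\log q}>\kappa$, inequality (3.11) holds for all small $h$. ∎
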